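# HOW SMALL CAN THE REGION BE IN REGION OF INTEREST TOMOGRAPHY?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Klann, Quinto and Ramlau proved that a compactly supported integrable function on the plane is determined by its integrals over the lines meeting an open region, provided the function is piecewise constant or known in that region. We ask how far the region can be reduced. We prove that every measurable set of positive area suffices. Our main result is that Hausdorff dimension two does not suffice, even for smooth functions. We construct a compact set of dimension two and a compactly supported $C^\infty$ function that equals $1$ on the set and integrates to zero over every line meeting it. There is also a nonzero such function that vanishes on the set. For any $0<\varepsilon<1$, the set can have positive Hausdorff measure for the gauge $r^2\exp((\log 1/r)^\varepsilon)$. For compact regions and $C^1$ functions, positive measure for the gauge $r^2\log(1/r)$ forces uniqueness.

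## 1. INTRODUCTION

In *region of interest (ROI) tomography*, one measures the Radon transform

$$Rf(\ell)=\int_\ell f$$

of a compactly supported function $f$ on $\mathbb R^2$ only for the lines $\ell$ that meet a set $\Omega$. We call $f$ a *null function for $\Omega$* if all these measurements are zero. A disk has many null functions [14, VI.4], so uniqueness requires prior information.

Klann, Quinto and Ramlau showed that, for open $\Omega$, information about $f$ in $\Omega$ alone is enough. An integrable $f$ is determined on the whole plane if it is piecewise constant in $\Omega$ [10, Theorem 2.2], or if its values in $\Omega$ are known [10, Corollary 2.5]. The region may be as small as one likes, but the proof needs a disk on which the difference of two solutions is constant.

This article studies how much of that disk is really needed. We first show that any measurable set of positive area can replace it (Theorem 2.2). For $C^1$ functions one can go slightly further. Let $\mathcal H^h$ denote Hausdorff measure with gauge $h$, and for small $r$ put

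$$(1.1)\qquad h_*(r)=r^2\log(1/r),\qquad h_\varepsilon(r)=r^2\exp\big((\log 1/r)^\varepsilon\big),\quad 0<\varepsilon<1 .$$

Uniqueness for $C^1$ functions holds for every compact $\Omega$ with $\mathcal H^{h_*}(\Omega)>0$ (Theorem 2.4).

Our main goal is to show that little more is possible. We construct a compact set $E$ with $\mathcal H^{h_\varepsilon}(E)>0$, and hence of Hausdorff dimension two, for which both conclusions of [10] fail for $C^\infty$ functions (Theorem 5.1 and Corollary 5.2). In fact, every compactly supported function of Gevrey class two agrees on $E$ with a smooth null function for $E$. The data set is large: $E$ lies in a square, and all but a fraction $\varepsilon$ of the lines that meet the square also meet $E$.

We briefly review related work. Reconstruction from a known open subregion was developed in [3, 16], using the relation between backprojection and the Hilbert transform found by Gelfand and Graev [5]. Piecewise constant and piecewise polynomial objects are treated in [15, 17], and stability for polynomials in [9]. When there is no prior information, Hägg [6] has characterized the pairs of open convex sets (region and support) that admit a null function. Uniqueness questions for the fractional Laplacian on discrete sets are studied in [13].

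Besides [10], the work nearest to ours is that of Ilmavirta and Mönkkönen. They proved the known-subregion theorem for distributions in all dimensions $n\ge2$ [7], and then for functions satisfying a constant coefficient differential equation in the region [8]. Their region is also open, and their main tool is unique continuation for $R^*R$. One should not expect that tool to reach sets of positive area. Up to constants, $R^*Rf$ and $f$ are the Cauchy data of a harmonic function in a half-space of $\mathbb R^3$, and Bourgain and Wolff [1] showed that the Cauchy data of a nonzero harmonic function there can vanish on a set of positive area.

Our uniqueness proofs instead adapt the Hilbert transform method of [3, 16] and combine it with classical boundary uniqueness theorems. Our example uses successive corrections, as does [1]. The correction step is different, because it must control the integral over every line through each point of the set. We know of no earlier example for a region of dimension greater than one.

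Section 2 contains the uniqueness theorems. Section 3 collects the tools for the example, and Section 4 gives the correction step. In Section 5 we construct $E$ and its null functions, and Section 6 concludes.

## 2. UNIQUENESS FOR REGIONS WITHOUT INTERIOR

The functions $f$ to be reconstructed are real valued. We write $z=(x,y)$ and parametrize the nonhorizontal lines by $\ell(s,t)=\{x=s+ty\}$. We put

$$Xf(s,t)=\int_{\mathbb R} f(s+ty,y)\,dy=(1+t^2)^{-1/2}Rf(\ell(s,t)).$$

A simple example shows that some condition on the region is needed.

**Example 2.1.** Let $f=\operatorname{sgn}y$ on the annulus $1<|z|<2$ and $f=0$ elsewhere. Let $\Omega=[-\frac12,\frac12]\times\{0\}$. A nonhorizontal line through $\Omega$ meets the annulus in two segments of equal length, one in each half-plane. So $f$ is a null function for $\Omega$ that vanishes near $\Omega$.

The next theorem contains both [10, Theorem 2.2] and [10, Corollary 2.5]. It allows countably many pieces, which need only be measurable.

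**Theorem 2.2.** *Let $\Omega\subset\mathbb R^2$ be measurable with positive area. Let $f_1,f_2$ be integrable and compactly supported, and assume that $f_1-f_2$ takes at most countably many values on $\Omega$. If $Rf_1=Rf_2$ on almost every line meeting $\Omega$, then $f_1=f_2$ almost everywhere in $\mathbb R^2$.*

We use two classical facts [11]. First, for real $g\in L^1(\mathbb R)$, the function $\int g(u)(\zeta-u)^{-1}du$ on the upper half-plane has finite nontangential limits almost everywhere, with imaginary part $-\pi g$. Second, by the Luzin–Privalov theorem, a holomorphic function on the half-plane with nontangential limit zero on a set of positive measure is identically zero.

**Lemma 2.3.** *Let $g\in L^1(\mathbb R)$ be real and compactly supported. If $g$ and $V(x)=\int\log|x-u|\,g(u)\,du$ are both constant on a set $A$ of positive measure, then $g=0$.*

*Proof.* Let $g=c$ on $A$, and put $\Psi(\zeta)=\int\log(\zeta-u)g(u)\,du$ for $\operatorname{Im}\zeta>0$. By Egorov's theorem we may shrink $A$, keeping its measure positive, so that $\Psi'(\zeta)$ tends to a finite limit $\Psi'(x)$, uniformly for $x\in A$, as $\zeta\to x$ in the cone $|\operatorname{Re}\zeta-x|\le\operatorname{Im}\zeta$. We may also assume that the integral defining $V$ converges absolutely on $A$. Then $\Psi$ has a limit $\Psi(x)$ in each of these cones. Dominated convergence along the vertical ray gives $\operatorname{Re}\Psi(x)=V(x)$.

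Let $x\in A$, and let $x'\to x$ through other points of $A$. The point $\zeta=\frac12(x+x')+\frac i2|x-x'|$ lies in both cones. On the two segments joining $\zeta$ to $x$ and to $x'$, we have $\Psi'=\Psi'(\zeta)+o(1)=\Psi'(x)+o(1)$. Integrating along them gives

$$\Psi(x')-\Psi(x)=(x'-x)\big(\Psi'(x)+o(1)\big).$$

The left side is purely imaginary. Hence $\operatorname{Re}\Psi'(x)=0$ at every nonisolated point of $A$, and $\Psi'=-i\pi c$ almost everywhere on $A$. By the Luzin–Privalov theorem, $\Psi'$ is constant. It tends to zero at infinity, so $\Psi'=0$ and $g=0$. $\square$

*Proof of Theorem 2.2.* Let $f=f_1-f_2$. After passing to a subset of positive area, we may assume that $\Omega$ is compact and that $f$ is constant on it. For $T>0$ define

$$(2.1)\qquad u_T(x,y)=\int_{-T}^{T}Xf(x-ty,t)\,dt=(k_T*f)(x,y),\qquad k_T(a,b)=\frac{\mathbf 1_{\{|a|<T|b|\}}}{|b|}.$$

The kernel $k_T$ is locally integrable. Since $u_T(z)$ involves only lines through $z$, Fubini's theorem shows that $u_T=0$ almost everywhere on $\Omega$.

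Fix $d\in\mathbb R$ and let $k(a,b)=k_1(a+d,b)-k_1(a,b)$. Rescaling $b$ gives

$$u_T(x+d,y)-u_T(x,y)=\iint k(a,b)\,f(x-a,y-b/T)\,da\,db .$$

For $a\ne0,-d$, the function $k(a,\cdot)$ has one sign and has integral $2\log(|a|/|a+d|)$. Thus $k$ is integrable on every strip in which $a$ is bounded, and for bounded $x$ only such a strip contributes. Translation is continuous in $L^1$. So, as $T\to\infty$, the right side converges in $L^1_{\rm loc}$ to

$$2V(x,y)-2V(x+d,y),\qquad\text{where } V(x,y)=\int\log|x-u|\,f(u,y)\,du .$$

Therefore $V(x,y)=V(x+d,y)$ for almost every $(x,y)$ such that both points lie in $\Omega$. This holds for each $d$. By Fubini's theorem, for almost every $y$ the function $V(\cdot,y)$ is constant almost everywhere on the slice $\{x:(x,y)\in\Omega\}$. Lemma 2.3 shows that $f$ vanishes on almost every horizontal line that meets $\Omega$ in positive length.

The same argument applies in every direction $\omega\in S^1$. If $\Lambda(z,\omega)$ is the length of $\Omega\cap(z+\mathbb R\omega)$, we obtain $\iint|f(z)|\Lambda(z,\omega)\,dz\,d\omega=0$. But $\int\Lambda(z,\omega)\,d\omega=2\int_\Omega|z-z'|^{-1}dz'>0$ for every $z$. So $f=0$. $\square$

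For differentiable functions, some sets of zero area are also large enough. The proof uses the familiar necessary condition for boundary zero sets of Hölder continuous analytic functions (see [2]).

**Theorem 2.4.** *Let $\Omega$ be compact with $\mathcal H^{h_*}(\Omega)>0$. If $f\in C^1_c(\mathbb R^2)$ is a null function for $\Omega$ and takes at most countably many values on $\Omega$, then $f=0$.*

*Proof.* Passing to a level set and then removing a countable set, we may assume that $f=c$ on $\Omega$ and that $\Omega$ is compact without isolated points. For small $r$, at least a constant times $1/h_*(r)$ squares of a grid of mesh $r$ meet $\Omega$. So the $2r$-neighborhood of $\Omega$ has area at least a constant times $1/\log(1/r)$. Integrating against $dr/r$, we see that $\log\operatorname{dist}(\cdot,\Omega)$ is not locally integrable. Choose $z_0=(x_0,y_0)$ such that it is not integrable in any neighborhood of $z_0$.

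Suppose $f\neq0$. After a rotation, $f(\cdot,y_0)\not\equiv0$.

Let $(x,y)\in\Omega$, and choose other points $(x_n,y_n)\in\Omega$ converging to it. For all but countably many $t$, the numbers $x_n-ty_n$ are zeros of $Xf(\cdot,t)$ that differ from $x-ty$ and converge to it. Thus $\partial_sXf(x-ty,t)=0$ for these $t$, and (2.1) gives

$$0=\partial_xu_T(x,y)=\int_{\mathbb R}\frac{f(x+|a|,y-a/T)-f(x-|a|,y-a/T)}{|a|}\,da .$$

Letting $T\to\infty$, we find that

$$H(x,y)=\int_0^\infty\frac{f(x-a,y)-f(x+a,y)}a\,da$$

vanishes on $\Omega$. Moving $(x,y)$ by a distance $d$ changes this integrand by $O(\min(1,d/a))$, so $H$ is locally Hölder continuous of order $\frac12$.

The functions $F_y(\zeta)=\int f(u,y)(\zeta-u)^{-1}du+i\pi c$ are holomorphic and uniformly bounded in the upper half-plane. Their boundary values are $H-i\pi(f-c)$. Hence $|F_y(x)|\le C\operatorname{dist}((x,y),\Omega)^{1/2}$ near $z_0$.

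Since $F_{y_0}$ is not constant, there is a point $\zeta_0$ such that $|F_y(\zeta_0)|$ is bounded below for $y$ near $y_0$. Let $P$ be the Poisson kernel of $\zeta_0$. Jensen's inequality

$$\log|F_y(\zeta_0)|\le\int P(x)\log|F_y(x)|\,dx$$

shows that $\log|F_y(x)|$ is integrable in $(x,y)$ near $z_0$. Then so is $\log\operatorname{dist}(\cdot,\Omega)$, a contradiction. $\square$

## 3. THE SETUP

We now prepare the example. Fix

$$Q=[1,2]^2,\qquad D=[-15,15]^2,\qquad W=[-7,7]\times[-2,2].$$

The region will lie in $Q$, the corrections will be supported in $D$, and $W$ is a window in the $(s,t)$-plane. The letters $C,c$ denote positive constants that may change from line to line and do not depend on the parameter $\lambda$ below. We write $\mathbf e(v)=e^{2\pi iv}$ and $\hat u(\zeta)=\int u(z)\mathbf e(-z\cdot\zeta)\,dz$. The variables dual to $(s,t)$ are $\zeta=(\xi,\tau)$.

For a smooth function $u$ of one or two variables and $\lambda\ge1$, put

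$$[u]_\lambda=\sup_\nu\frac{\|\partial^\nu u\|_\infty}{\lambda^{|\nu|}\,(|\nu|!)^2}.$$

This decreases as $\lambda$ increases. Let $\mathcal G$ be the Gevrey class of those $u$ for which $[u]_\lambda<\infty$ for some $\lambda$. It contains the usual cutoff functions built from $e^{-1/x}$.

**Lemma 3.1.** *Let $\lambda,\lambda'\ge1$.*

*(i) $[uv]_{\lambda+\lambda'}\le[u]_\lambda[v]_{\lambda'}$ and $[\partial_ju]_{4\lambda}\le\lambda[u]_\lambda$.*

*(ii) If $\Theta$ is a fixed real analytic map near a compact set $Z$, then $[u\circ\Theta]_{C\lambda}\le2[u]_\lambda$, where the suprema on the left are taken over $Z$.*

*Assume in addition that $u$ is supported in $W$.*

*(iii) $|\partial^\nu\hat u(\zeta)|\le C[u]_\lambda e^{-c\sqrt{|\zeta|/\lambda}}$ for $|\nu|\le2$. The same holds in one variable for $u$ supported in $[-1,1]$.*

*(iv) $[u]_{C\lambda}\le C\lambda^2\big(\|u\|_\infty[u]_\lambda\big)^{1/2}$.*

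*(v) If $v$ is bounded and $\operatorname{dist}(\zeta,\operatorname{supp}\hat v)\ge\rho\ge1$, then $|\widehat{uv}(\zeta)|\le C\lambda\|v\|_\infty[u]_\lambda e^{-c\sqrt{\rho/\lambda}}$.*

*Proof.* Part (i) follows from Leibniz' rule and $(k+1)^2\le4^k$.

For (ii), let $z_0\in Z$ and let $P$ be the Taylor polynomial of $u$ of degree $k\ge1$ at $\Theta(z_0)$. On the complex polydisk of radius $c/(k\lambda)$ about $z_0$,

$$|P\circ\Theta|\le[u]_\lambda\sum_{j\le k}j!\,(2k)^{-j}\le2[u]_\lambda .$$

The functions $P\circ\Theta$ and $u\circ\Theta$ have the same derivatives of order $k$ at $z_0$. Now use Cauchy's estimates and $k^k\le e^kk!$.

For (iii), integration by parts gives $|\zeta|^k|\hat u(\zeta)|\le C[u]_\lambda\lambda^kk!^2$. Take square roots, divide by $2^k\lambda^{k/2}k!$, and sum over $k$. This proves the case $\nu=0$. For the other cases, apply it to $u$ times a monomial.

For (iv), combine (iii) with $|\hat u|\le C\|u\|_\infty$ to get $|\hat u|\le C(\|u\|_\infty[u]_\lambda)^{1/2}e^{-c\sqrt{|\zeta|/\lambda}}$. Then use Fourier inversion and

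$$\int|\zeta|^ke^{-c\sqrt{|\zeta|/\lambda}}d\zeta\le C\lambda^2(C\lambda)^kk!^2 .$$

For (v), take a smooth $\psi$ that equals $1$ on the disk of radius $\frac14$ and is supported in the disk of radius $\frac12$. Write $u=u_1+u_2$ with $\hat u_1=\psi(\cdot/\rho)\hat u$. Then $\widehat{u_1v}(\zeta)=0$. By the Cauchy–Schwarz inequality, Plancherel's theorem and (iii),

$$\|u_2\|_1\le C\sum_{|\nu|\le2}\|\partial^\nu\hat u_2\|_2\le C\lambda[u]_\lambda e^{-c\sqrt{\rho/\lambda}}.\qquad\square$$

A function $g$ supported in $W$ defines a function on lines by

$$g^\sharp(\ell(s,t))=(1+t^2)^{1/2}g(s,t),$$

with $g^\sharp=0$ on horizontal lines. To reach all directions we use the reflection $\sigma(x,y)=(y,x)$, which preserves $Q$ and $D$.

**Lemma 3.2.** *Let $g$ and $w$ be real, with $g$ supported in $W$ and $w$ supported in a fixed compact set. Assume that $[g]_\lambda,[w]_\lambda\le A$ and that $\Delta=g^\sharp-Rw$ satisfies $|\Delta|\le\kappa$ on all lines. Then there are real $\eta,\eta'$ supported in $W$ such that*

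$$\Delta(\ell)=\eta^\sharp(\ell)+\eta'^\sharp(\sigma\ell)\quad\text{for all lines }\ell\text{ meeting }Q,$$

*and $[\eta]_{C\lambda},[\eta']_{C\lambda}\le C\lambda^2\sqrt{A\kappa}$.*

*Proof.* Choose $\vartheta_1\in\mathcal G$ equal to $1$ on $[-6,6]$ and supported in $[-7,7]$. Choose an even $\psi\in\mathcal G$ equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-2,2]$. Put

$$\vartheta(s,t)=\tfrac12\vartheta_1(s)\big(\psi(t)+1-\psi(1/t)\big).$$

Then $\vartheta\in\mathcal G$ is supported in $W$. Regard it as a function of $\ell(s,t)$, equal to zero on horizontal lines. We have $\sigma\ell(s,t)=\ell(-s/t,1/t)$, and a line $\ell(s,t)$ that meets $Q$ with $|t|\le2$ has $|s|\le6$. Hence $\vartheta(\ell)+\vartheta(\sigma\ell)=1$ for all lines meeting $Q$.

Define $\eta,\eta'$ by $\eta^\sharp(\ell)=\vartheta(\ell)\Delta(\ell)$ and $\eta'^\sharp(\ell)=\vartheta(\ell)\Delta(\sigma\ell)$. The identity follows, and both functions are bounded by $C\kappa$. Explicitly,

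$$\eta=\vartheta\,(g-Xw),\qquad \eta'=\vartheta\,\big(|t|^{-1}g(-s/t,1/t)-X(w\circ\sigma)\big),$$

where the term involving $1/t$ vanishes for $|t|\le\frac12$. Differentiation under the integral and Lemma 3.1(i), (ii) give $[\eta]_{C\lambda},[\eta']_{C\lambda}\le CA$. Now apply Lemma 3.1(iv). $\square$

Our last tool says that data with spectrum in a suitable cone come from a function supported in $D$. It is a form of the linogram inversion formula [4]. Let

$$Bg(x,y)=\frac1{2\pi i}\int\partial_sg(x-ty,t)\,dt .$$

The value $Bg(z)$ involves only lines close to those through $z$, and it is purely imaginary when $g$ is real. For an open interval $I$, let $\Gamma_I=\{(\xi,\tau):\xi>0,\ \tau/\xi\in I\}$.

**Lemma 3.3.** *Fix a real $\chi\in\mathcal G$ that is supported in $[-4,4]$ and equals $1$ on $I$. Let $g$ be complex valued and supported in $W$, with $[g]_\lambda\le A$. Assume that $|\hat g|,|\widehat{tg}|\le\kappa$ outside $\Gamma_I$. Then $w=\chi(y)Bg$ is supported in $D$, and*

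$$[w]_{C\lambda}\le C\lambda A,\qquad \sup_\ell|Rw(\ell)-g^\sharp(\ell)|\le C\lambda^3\sqrt{A\kappa}.$$

*Proof.* If $w(x,y)\ne0$, then $|y|\le4$ and $|x|\le7+2\cdot4$. The bound on $[w]_{C\lambda}$ follows from Lemma 3.1(i).

Taking the Fourier transform in $x$ shows that $Bg(x,y)=\int\xi\,\hat g(\xi,\xi y)\mathbf e(\xi x)\,d\xi$. The substitution $\tau=\xi y$ then gives

$$Xw(s,t)-g(s,t)=\iint b(\xi,\tau)\hat g(\xi,\tau)\,\mathbf e(\xi s+\tau t)\,d\xi\,d\tau,\qquad b=\operatorname{sgn}(\xi)\chi(\tau/\xi)-1 .$$

The function $b$ is bounded and vanishes on $\Gamma_I$. Also $\int|\partial_\tau b|\,d\tau=\|\chi'\|_1$ for $\xi\ne0$.

By Lemma 3.1(iii), $|\hat g|+|\partial_\tau\hat g|\le CA\lambda^6(1+|\zeta|)^{-6}$. Outside $\Gamma_I$ this sum is also at most $C\kappa$, and so it is at most $C\lambda^3\sqrt{A\kappa}\,(1+|\zeta|)^{-3}$ there. We estimate the integral once directly and once after integrating by parts in $\tau$. This yields

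$$(1+|t|)\,|Xw-g|\le C\lambda^3\sqrt{A\kappa}.$$

That is the claim for nonhorizontal lines. Horizontal lines follow by continuity. $\square$

## 4. PARAMETER CHOICES AND THE CORRECTION STEP

In this section we reproduce arbitrary data, up to a very small error, on all lines that meet a certain open set $G$. The function that does this vanishes on $G$.

Fix an integer $p\ge2$. Constants may now depend on $p$. For large $\lambda$ put $L=\log\lambda$ and

$$(4.1)\qquad \lambda_+=e^{L^p},\quad N=\lambda_+^{1/4},\quad M=L^{3p^3},\quad m=\lceil\lambda^2\rceil,\quad K=\lceil Mm\rceil,\quad \delta=\frac1{40KM^2}.$$

Each of $\lambda,M,m,K,1/\delta$ is $N^{o(1)}$ as $\lambda\to\infty$.

Let $y_j=1+j/m$ for $1\le j\le m$, and let $\langle v\rangle$ be the distance from $v$ to $\mathbb Z$. Define $G=G(\lambda)$ as the set of $(x,y)\in(1,2)^2$ such that, for some $j$,

$$(4.2)\qquad |y-y_j|<\delta,\qquad\Big\langle\frac Nm\Big(1-\frac{y_j}y\Big)\Big\rangle<\frac1{40mK},\qquad\Big\langle\frac{Nxy_j}y\Big\rangle<\frac1{40K}.$$

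We first check that $G$ is well spread out. All squares below are closed, with sides parallel to the axes.

**Lemma 4.1.** *For large $\lambda$, every square of side $2/m$ in $Q$ contains a square $S$ of side $\delta$ with the following property. Every square of side $8m/N$ in $S$ contains a square of side $1/(200NK)$ that lies in $G$.*

*Proof.* The middle half of the $y$-range of the first square contains some $y_j$. Take $S$ centered at height $y_j$.

Consider a square of side $8m/N$ in $S$. The function $\frac Nm(1-y_j/y)$ has derivative between $N/(4m)$ and $2N/m$. So it takes an integer value at some $y_*$ in the middle half of the $y$-range. Similarly, $Nxy_j/y_*$ is an integer at some $x_*$ in the middle half of the $x$-range.

On the square of side $r=1/(200NK)$ centered at $(x_*,y_*)$, the two functions in (4.2) differ from these integers by at most $Nr/m$ and $3Nr$, respectively. Thus (4.2) holds there. $\square$

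**Proposition 4.2.** *Let $\lambda$ be sufficiently large, depending only on $p$. Let $\gamma$ be real and supported in $W$, with $[\gamma]_\lambda\le A$. Then there are real functions $w$, supported in $D$, and $\eta,\eta'$, supported in $W$, such that*

*(a) $w=0$ on $G$;*

*(b) $\gamma^\sharp(\ell)-Rw(\ell)=\eta^\sharp(\ell)+\eta'^\sharp(\sigma\ell)$ for every line $\ell$ meeting $G$;*

*(c) $[w]_{\lambda_+}\le\lambda_+A$ and $[\eta]_{\lambda_+},[\eta']_{\lambda_+}\le A\exp(-L^{2p^3})$.*

The idea is to replace $\gamma$ by $\gamma(1-\alpha\operatorname{Re}\beta)$. The factor $\alpha$ is supported on lines that pass very near one of a row of points on the $x$-axis. The factor $\beta$ is extremely small on those of these lines that meet $G$. So the replacement hardly changes the data for $G$. Both factors have mean one, and their other frequencies lie in cones to which Lemma 3.3 applies. Making $\beta$ the exponential of a function with one-sided spectrum is a device borrowed from the construction of boundary zero sets [2].

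*Proof.* We may assume $A=1$. Call a quantity *negligible* if it is at most $CN^Ce^{-cM}$. This property survives square roots and multiplication by fixed powers of $N$. By (4.1), a negligible quantity is at most $\exp(-L^{2p^3})$ for large $\lambda$.

*Step 1: the factor $\alpha$.* Fix a real even $\varphi\in\mathcal G$, supported in $[-1,1]$, with integral $1$. Put

$$\alpha(s)=\frac N{mM^2}\sum_{k\in\mathbb Z}\varphi\Big(\frac N{M^2}\Big(s-\frac km\Big)\Big).$$

Its Fourier series gives $\alpha=1+\operatorname{Re}\alpha_+$, where

$$\alpha_+(s)=2\sum_{k\ge1}\hat\varphi(kmM^2/N)\,\mathbf e(kms).$$

By Lemma 3.1(iii), $v^j|\hat\varphi(v)|\le C^{j+1}j!^2e^{-c\sqrt v}$ for $v>0$ and $j\ge0$. Termwise differentiation therefore gives

$$(4.3)\qquad[\alpha_+]_{CN/M^2}\le CN,\qquad[\alpha]_{CN/M^2}\le CN .$$

*Step 2: the factor $\beta$.* Let

$$\Phi(v)=\frac2K\sum_{k=1}^K\Big(1-\frac kK\Big)\mathbf e(kv).$$

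For real $v$, Fejér's formula gives

$$\operatorname{Re}\Phi(v)=\Big(\frac{\sin\pi Kv}{K\sin\pi v}\Big)^2-\frac1K .$$

So $\operatorname{Re}\Phi\ge-1/K$ on $\mathbb R$, and $\operatorname{Re}\Phi\ge4/\pi^2-1/K\ge\frac13$ when $\langle v\rangle\le1/(2K)$. Put

$$v_j=N(s+ty_j),\qquad\beta(s,t)=\exp\Big(-M\sum_{j=1}^m\Phi(v_j)\Big).$$

Since $Mm\le K$,

$$(4.4)\qquad|\beta|\le e\ \text{ everywhere},\qquad|\beta|\le e^{1-M/3}\ \text{ if some }\langle v_j\rangle\le1/(2K).$$

The frequencies $kN(1,y_j)$ of the exponent lie in $\Sigma=\{\xi\ge N,\ \xi\le\tau\le2\xi\}$, a closed set that is stable under addition. The exponential series converges uniformly, so the Fourier transform of $\beta-1$ is supported in $\Sigma$.

We now cut off the small values of $\beta$. Fix $\psi\in\mathcal G$ with $0\le\psi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put

$$\theta(v)=1-\sum_{k\in\mathbb Z}\psi(K(v-k)),\qquad\tilde\beta=\beta\prod_{j=1}^m\theta(v_j).$$

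Then $\tilde\beta=0$ if some $\langle v_j\rangle\le1/(4K)$. By (4.4),

$$(4.5)\qquad\|\tilde\beta-\beta\|_\infty\le e^{1-M/3}.$$

For complex $v$ with $|\operatorname{Im}v|\le K^{-2}$ we have $|\Phi'(v)|\le CK$, and so $\operatorname{Re}\Phi(v)\ge-C/K$. Hence $|\beta|\le C$ when $|\operatorname{Im}s|,|\operatorname{Im}t|\le1/(3NK^2)$. Cauchy's estimates give $[\beta]_{3NK^2}\le C$. Since $0\le\theta\le1$, we also have $[\theta(v_j)]_{CNK}\le1$. For large $\lambda$, $3NK^2+CmNK\le N^2$, so Lemma 3.1(i) gives

$$(4.6)\qquad[\tilde\beta]_{N^2}\le C .$$

*Step 3: the function $g_0=\gamma\alpha\tilde\beta$ vanishes on all lines meeting $G$.* Let $\ell(s,t)$ pass through a point $(x,y)\in G$, and choose $j$ as in (4.2). Suppose $\gamma(s,t)\alpha(s)\ne0$. Then $s=k/m+u$, with an integer $|k|\le8m$ and $|u|\le M^2/N$. Since $t=(x-s)/y$,

$$v_j=\frac{Nxy_j}y+k\,\frac Nm\Big(1-\frac{y_j}y\Big)+Nu\Big(1-\frac{y_j}y\Big).$$

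By (4.2),

$$\langle v_j\rangle\le\frac1{40K}+\frac{8m}{40mK}+M^2\delta=\frac1{4K}.$$

So $\tilde\beta(s,t)=0$. The lines meeting $G$ form an open set, so $\partial_sg_0$ vanishes on them too. Thus $Bg_0=0$ on $G$.

*Step 4: definition of $w$.* Put

$$g_1=\gamma\alpha_+,\qquad g_2=\gamma\alpha(\tilde\beta-1),\qquad g=-\operatorname{Re}(g_1+g_2)=\gamma-\operatorname{Re}g_0 .$$

By Step 3, $g^\sharp=\gamma^\sharp$ on all lines meeting $G$.

Let $I_1=(-\frac14,\frac14)$ and $I_2=(0,3)$. Fix real $\chi_1,\chi_2\in\mathcal G$ that equal $1$ on $I_1$ and $I_2$ and are supported in $[-\frac12,\frac12]$ and $[-1,4]$, respectively. Define

$$w=-\operatorname{Re}\big(\chi_1(y)Bg_1+\chi_2(y)Bg_2\big).$$

On $G$ we have $\chi_1(y)=0$, and $Bg_2=Bg_0-B(\gamma\alpha)=-B(\gamma\alpha)$ is purely imaginary. This proves (a).

*Step 5: the error.* By (4.3) and (4.6), $[g_1]_{3N^2},[g_2]_{3N^2}\le CN$. We claim that $\hat g_j$ and $\widehat{tg_j}$ are negligible outside $\Gamma_{I_j}$ for $j=1,2$.

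The frequencies $(km,0)$ of $\alpha_+$ have distance at least $cm$ from the complement of $\Gamma_{I_1}$. Apply Lemma 3.1(v) with $v=\alpha_+$ and $u=\gamma$ or $t\gamma$. The resulting bound is $C\lambda Ne^{-c\sqrt\lambda}$. This is negligible, because $M$ is a power of $\log\lambda$.

The set $\Sigma$ has distance at least $cN$ from the complement of $\Gamma_{I_2}$. Apply Lemma 3.1(v) with $v=\beta-1$ and $u=\gamma\alpha$ or $t\gamma\alpha$. By (4.3), $[u]_{CN/M^2}\le CN$, so the resulting bound is $CN^2e^{-cM}$. By (4.5), replacing $\beta$ by $\tilde\beta$ adds at most $CNe^{-M/3}$. This proves the claim.

Lemma 3.3 now shows that $w$ is supported in $D$, that $[w]_{CN^2}\le CN^3$, and that $\sup|g^\sharp-Rw|$ is negligible. Lemma 3.2 gives $\eta,\eta'$ satisfying (b), with $[\eta]_{CN^2}$ and $[\eta']_{CN^2}$ negligible. Since $\lambda_+=N^4$, (c) follows for large $\lambda$. $\square$

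## 5. NONUNIQUENESS FOR A REGION OF DIMENSION TWO

We can now prove the main result. Sets of lines are measured with the usual motion invariant measure.

**Theorem 5.1.** *Let $0<\varepsilon<1$. There is a compact set $E\subset Q$ of zero area with the following properties.*

*(a) $\mathcal H^{h_\varepsilon}(E)>0$. In particular, $E$ has Hausdorff dimension two.*

*(b) All but a fraction $\varepsilon$ of the lines meeting $Q$ also meet $E$.*

*(c) For every real, compactly supported $f_0\in\mathcal G$ there is an $f\in C_c^\infty(\mathbb R^2)$ such that*

$$Rf(\ell)=0\quad\text{for every line }\ell\text{ meeting }E,$$

*while $f-f_0$ vanishes to infinite order on $E$ and vanishes outside $D$.*

*Proof.* Fix an integer $p>1/\varepsilon$ and a large $\lambda_0$. Define $\lambda_n$ by $L_n=\log\lambda_n$ and $L_{n+1}=L_n^p$. Let $N_n,M_n,m_n,K_n,\delta_n$ be the parameters (4.1) for $\lambda_n$. Put $G_n=\sigma^n(G(\lambda_n))$, so that the two coordinates exchange roles at each step. Lemma 4.1 also holds for the reflected sets.

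*The set $E$.* Let $r_0=1$ and, for $n\ge0$,

$$\rho_{2n+1}=\frac2{m_n},\quad r_{2n+1}=\delta_n,\qquad\rho_{2n+2}=\frac{8m_n}{N_n},\quad r_{2n+2}=\frac1{200N_nK_n}.$$

For large $\lambda_0$ we have $r_0>\rho_1>r_1>\rho_2>\cdots$.

The only square of generation $0$ is $Q$. In each square of generation $i-1$, place $\lfloor r_{i-1}/\rho_i\rfloor^2$ squares of side $\rho_i$ with disjoint interiors, and call them cells. In each cell choose one square of side $r_i$. The chosen squares form generation $i$. By Lemma 4.1, we can make the choices so that all squares of generation $2n+2$ lie in $G_n$.

Let $E$ be the set of points that lie in a square of every generation. It is compact and contained in every $G_n$. Its area is at most $(r_i/\rho_i)^2$ for every $i$, and so is zero.

*Proof of (a).* Let $\mu$ be the probability measure on $E$ obtained by sharing the mass of each square equally among the squares chosen in it. Put

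$$\Pi_i=\prod_{k=1}^i(2\rho_k/r_k)^2,\qquad\Pi_0=1.$$

Each square of generation $i+1$ receives mass at most

$$\prod_{k=1}^{i+1}(2\rho_k/r_{k-1})^2=4\rho_{i+1}^2\Pi_i .$$

Let $Z$ be a Borel set of diameter $d$, where $\rho_{i+1}\le d<\rho_i$ and $\rho_0=\infty$. It meets at most $9d^2/\rho_{i+1}^2$ cells of side $\rho_{i+1}$. Hence $\mu(Z)\le36\,\Pi_id^2$.

By (4.1),

$$\log\frac{2\rho_{2n+1}}{r_{2n+1}}\le C\log L_n,\qquad\log\frac{2\rho_{2n+2}}{r_{2n+2}}\le CL_n .$$

Since $L_{n+1}=L_n^p\ge2L_n$, summation gives $\log\Pi_{2n+1}\le CL_n^{1/p}$ and $\log\Pi_{2n+2}\le CL_n$. On the other hand, $\log(1/\rho_{2n+1})\ge L_n$ and $\log(1/\rho_{2n+2})\ge L_n^p/5$. So $\log\Pi_i\le C(\log1/\rho_i)^{1/p}$ for all $i\ge1$. We conclude that

$$(5.1)\qquad\mu(Z)\le36\,d^2\exp\big(C(\log^+1/d)^{1/p}\big),$$

with $C$ independent of $\lambda_0$. As $1/p<\varepsilon$, the right side is at most $h_\varepsilon(d)$ for small $d$. Summing over any fine cover of $E$ gives $\mathcal H^{h_\varepsilon}(E)\ge1$. For every $a<2$ we have $h_\varepsilon(d)\le d^a$ for small $d$, so $E$ has dimension two.

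*Proof of (b).* We use the standard energy argument for projections [12]. As $\lambda_0\to\infty$, the measure $\mu$ converges weakly to Lebesgue measure on $Q$. By (5.1), $\mu(Z)\le Cd^{3/2}$ uniformly in $\lambda_0$. Hence the energies

$$\iint|z-z'|^{-5/4}d\mu(z)\,d\mu(z')=c\int|\hat\mu(\zeta)|^2|\zeta|^{-3/4}d\zeta$$

are uniformly bounded. Using this bound for large $|\zeta|$ and dominated convergence for bounded $|\zeta|$, we get

$$\int\big|\hat\mu(\zeta)-\widehat{\mathbf 1_Q}(\zeta)\big|^2|\zeta|^{-1}d\zeta\to0 .$$

By the Fourier slice theorem, $R\mu\to R\mathbf 1_Q$ in $L^2$ of the space of lines. Now $R\mu$ vanishes on the lines that miss $E$, while $R\mathbf 1_Q>0$ on almost every line that meets $Q$. So the measure of the lines that meet $Q$ and miss $E$ tends to zero. We fix $\lambda_0$ large enough for (b).

*Proof of (c).* Apply Lemma 3.2 with $g=0$ and $w=-f_0$. It gives two real functions in $\mathcal G$, supported in $W$, that represent $Rf_0$ on the lines meeting $Q$. Choose an even $n_0$ so large that $[\cdot]_{\lambda_{n_0}}$ is finite for both, and call them $\gamma_{n_0}$ and $\gamma'_{n_0}$.

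For $n\ge n_0$ we construct functions such that, on every line $\ell$ meeting $E$,

$$(5.2)\qquad R\Big(f_0-\sum_{n_0\le k<n}w_k\circ\sigma^k\Big)(\ell)=\gamma_n^\sharp(\sigma^n\ell)+\gamma_n'^\sharp(\sigma^{n+1}\ell).$$

This holds for $n=n_0$. Given $\gamma_n$ and $\gamma_n'$, apply Proposition 4.2 to $\gamma_n$ with $\lambda=\lambda_n$, and call the resulting functions $w_n,\eta_n,\eta_n'$. If $\ell$ meets $E$, then $\sigma^n\ell$ meets $G(\lambda_n)$. Since $\sigma^2$ is the identity, (5.2) holds for $n+1$ with

$$\gamma_{n+1}=\gamma_n'+\eta_n',\qquad\gamma_{n+1}'=\eta_n .$$

Let $A_n=[\gamma_n]_{\lambda_n}$, $A'_n=[\gamma'_n]_{\lambda_n}$ and $\kappa_n=\exp(-L_n^{2p^3})\le\frac12$. Proposition 4.2(c) gives

$$A'_{n+1}\le\kappa_nA_n,\qquad A_{n+1}\le A_n'+\kappa_nA_n .$$

Hence $A_{n+1}\le\kappa_{n-1}A_{n-1}+\kappa_nA_n$ for $n>n_0$. It follows first that the $A_n$ are bounded, say by $A$. It then follows that

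$$A_n\le2A\kappa_{n-2}=2A\exp(-L_{n+1}^2)\qquad(n\ge n_0+2).$$

So the right side of (5.2) tends to zero. Moreover, for $|\nu|=k$ and these $n$, Proposition 4.2(c) gives

$$\|\partial^\nu w_n\|_\infty\le k!^2\lambda_{n+1}^{k+1}A_n\le2A\,k!^2\exp\big((k+1)L_{n+1}-L_{n+1}^2\big).$$

This is summable in $n$ for each $k$. Thus $\sum_{n\ge n_0}w_n\circ\sigma^n$ converges uniformly with all its derivatives. Each term is supported in $D$ and vanishes on the open neighborhood $G_n$ of $E$. The function

$$f=f_0-\sum_{n\ge n_0}w_n\circ\sigma^n$$

has the required properties. $\square$

**Corollary 5.2.** *The set $E$ of Theorem 5.1 has null functions $f_1,f_2\in C_c^\infty(\mathbb R^2)$ such that $f_1=1$ on $E$, while $f_2=0$ on $E$ and $f_2\not\equiv0$.*

*Proof.* For $f_1$, take $f_0$ equal to $1$ on $Q$. For $f_2$, take a nonzero $f_0$ supported outside $D$. $\square$

*Remark 5.3.* The functions $f_1$ and $0$ are both constant on $E$ and have the same data, yet they differ at every point of $E$. So the analogue of [10, Theorem 2.2] for $E$ fails even inside the region. The function $f_2$ shows that the analogue of [10, Corollary 2.5] fails as well. As in those two results, the prior information concerns the function only in the region. The example says nothing about the smaller class of functions that are piecewise constant on the whole plane, such as the finite Haar expansions used in the algorithm of [10].

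## 6. CONCLUSIONS

The uniqueness theorems of [10] do not need an open region. They hold for compactly supported integrable functions and every measurable region of positive area. No condition on Hausdorff dimension alone can replace positive area, even for $C^\infty$ functions and even when the data include nearly all lines through a square.

For smooth compactly supported functions and compact regions, positive measure for the gauge $r^2\log(1/r)$ gives uniqueness, while positive measure for $r^2\exp((\log1/r)^\varepsilon)$ does not, for any $0<\varepsilon<1$. We have not determined what happens for the gauges in between.
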